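# Conditional Independence Testing with Independent Covariates at Unknown Drifting Lags

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what one realization of a multivariate time series reveals when every covariate acts at its own unknown lag, and the lags change over time in an arbitrary order-preserving way. We answer this for finite-valued series, mutually independent iid covariate series, and a response mechanism that is memoryless and time-invariant but otherwise arbitrary. Call a covariate *reachable* if population-level forward selection picks it. We construct a confidence region that is valid at every sample size, for all laws and all lag paths. It determines the joint law of the response and the reachable covariates at the rate $n^{-1/2}$, uniformly over lag paths. We also prove a converse. Suppose the lags range up to $n^\gamma$, where $1/(r+1)<\gamma<1/r$. Then two laws can be told apart at every drift speed if and only if they differ on the response, the reachable covariates, and some set of at most $r$ further covariates. Here the drift speed is governed by how much more often the covariates are sampled than the response. In particular, when the lags range beyond $\sqrt n$, the relevance of a covariate is detectable at every drift speed exactly when it is reachable. In that range, two binary conditioning series with fast drift can leave every valid test powerless against perfect dependence. The results are information-theoretic, and our procedures are not practical.

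# 1 Introduction

Granger causality, variable significance, and causal discovery for time series are all formulated through conditional independence. Shah and Peters [SP20] proved that it cannot be tested without assumptions when the conditioning variable is continuous. Wieck-Sosa, Haddad, and Ramdas [WHR24] developed a test that uses one realization of a non-stationary process and requires accurate estimates of time-varying regression functions. See also Shi and Shah [SS26]. The question behind [WHR24] is whether viral load carries information about later case counts, and at which leads and lags.

In such problems the delay itself may be non-stationary. A drifting lag can be absorbed into a time-varying regression function, but that function need not be estimable. If the lag is redrawn at every step, a single response is all the information we receive about each draw. Sornette and Zhou [SZ05] and Amornbunchornvej, Zheleva, and Berger-Wolf [AZB21] give methods that search for a time-varying lag between two series. We know of no earlier result that says which conditional independence relations remain testable when several lags drift.

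The answer depends on the form of the dependence. Suppose a response in $\{-1,1\}$ has conditional mean $\frac12(\epsilon Z^1+Z^1Z^2)$, where $Z^1,Z^2$ are fair signs read at two unknown drifting lags. If $\epsilon=0$ and the drift is fast and wide enough, the three series cannot be distinguished from independent noise. For any $\epsilon\in(0,1]$, however small, both coefficients can be estimated at the rate $n^{-1/2}$ under the same drift.

**Our contributions and paper outline.** We prove the general form of this dichotomy for finite-valued series with independent iid covariates and a fixed memoryless response mechanism. Subsections 1.1 and 1.2 give the model and the hypotheses. Section 2 gives a uniformly valid confidence region with root-$n$ accuracy on the reachable covariates, and the tests derived from it. Section 3 determines what else can be learned at every drift speed, as a function of the range of the lags. Section 4 lists the limitations. Section A credits the earlier ideas that we use, and Sections B to F contain the proofs.

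## 1.1 Setting and notation

Fix finite sets $\mathcal W,\mathcal Z_1,\dots,\mathcal Z_k$. Let $\mathcal P$ be the collection of laws of $(W,Z^1,\dots,Z^k)$ of the form
$$P(v,z)=q(v\mid z)\prod_{i=1}^k p_i(z_i),$$
where $q$ is any Markov kernel and each $p_i$ has full support. Neither $q$ nor the $p_i$ is known. For $S\subseteq[k]=\{1,\dots,k\}$, let $P_S$ be the law of $(W,Z^S)$. Distances between laws are $\ell_1$ distances.

Fix an integer $K\ge1$ and put $N=2Kn$. A *clock* is a strictly increasing map from $[n]$ to $[N]$. Let $\mathcal T_n$ be the set of all $k$-tuples $\tau=(\tau_1,\dots,\tau_k)$ of clocks.

**Assumption 1** (Drifting lags)**.** *We observe $(W_t)_{t\in[n]}$ and $(Z^i_s)_{i\in[k],s\in[N]}$. For some unknown $P\in\mathcal P$ and $\tau\in\mathcal T_n$, the variables $Z^i_s\sim p_i$ are all independent. Given them, the $W_t$ are independent, with*
$$W_t\sim q\big(\cdot\mid Z^1_{\tau_1(t)},\dots,Z^k_{\tau_k(t)}\big).$$

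Write $\mathbb P_{P,\tau}$ for the law of the data. Each series may be vector-valued, with arbitrary dependence among its components. Thus $W$ can collect all variables that are synchronous with the response, and each $Z^i$ can be a group of signals with a common lag.

The covariates are nominally sampled $K$ times as often as the response, so the lag of covariate $i$ at time $t$ is $Kt-\tau_i(t)$. Since clocks are increasing, a lag can grow by at most $K-1$ per step. We therefore call $K$ the *drift speed*. Let $\mathcal T_n(B)$ consist of the $\tau\in\mathcal T_n$ with $|Kt-\tau_i(t)|\le B$ for all $i$ and $t$.

## 1.2 Conditional independence under drifting lags

We consider two null hypotheses. In the first, $W=Y$ is a forecasting target and $Z^1=X$ is a candidate signal:
$$Y\perp\!\!\!\perp X\mid Z^2,\dots,Z^k. \tag{1}$$
In the second, $W=(X,Y)$ is a synchronous pair and the covariates are potential confounders:
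$$X\perp\!\!\!\perp Y\mid Z^1,\dots,Z^k. \tag{2}$$
Both are statements about $P$. Under Assumption 1, each is equivalent to the same statement about the entire series, whatever the clocks are.

# 2 The Testing Framework

## 2.1 Basic setup

**Definition 1** (Reachable covariates)**.** *Start from $S=\emptyset$. As long as some $j\notin S$ satisfies $W\not\perp\!\!\!\perp Z^j\mid Z^S$ under $P$, add one such $j$ to $S$. The final set $R(P)$ is the set of reachable covariates.*

The order of the additions does not matter. Since the covariates are independent, $j$ can be added exactly when $Z^j\not\perp\!\!\!\perp(W,Z^S)$, and this remains true when other covariates join $S$. Hence no run of the procedure can leave a set at which another run stopped.

## 2.2 Theoretical framework

The clocks cannot in general be recovered exactly. Our construction uses two devices in their place.

A *probe* is a local statistic whose mean is exactly zero for all clocks. Reweighting a window of covariate values by a likelihood ratio imitates an experiment in which that covariate has a different distribution throughout the window. The mean of a response then depends on the clocks only through the set of windows that it reads. There are finitely many such sets, and a product over consecutive responses annihilates all of them.

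A *detector* decides whether a stretch of one covariate lines up with given stretches of the series already tracked. It adds up weak evidence over many time scales.

The two devices build on each other. Detectors for the first $j-1$ covariates tell us where to place probes. The probes form a new centered series, which is correlated with covariate $j$ if forward selection adds $j$ next. This yields a detector for covariate $j$. Exact centering is needed here, because even a small clock-dependent bias would overwhelm the evidence at long time scales. It is also what gives the parametric rate.

## 2.3 The test

**Theorem 2.1.** *Suppose Assumption 1 holds, and fix $K\ge1$ and $\alpha\in(0,1)$. There are confidence regions $\hat{\mathcal C}_n\subseteq\mathcal P$ with the following properties.*

*(a) $\mathbb P_{P,\tau}(P\in\hat{\mathcal C}_n)\ge1-\alpha$ for all $n$, all $P\in\mathcal P$, and all $\tau\in\mathcal T_n$.*

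*(b) Every $P\in\mathcal P$ has a neighborhood $\mathcal U$ such that, with $R=R(P)$,*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{P'\in\mathcal U}\sup_{\tau\in\mathcal T_n}\mathbb P_{P',\tau}\Big(\sup_{Q\in\hat{\mathcal C}_n}\|Q_R-P'_R\|>An^{-1/2}\Big)=0.$$

This is the rate that is available when the clocks are known. For a null hypothesis $\mathcal P_0\subseteq\mathcal P$, we reject when $\hat{\mathcal C}_n\cap\mathcal P_0=\emptyset$. This test has level $\alpha$ at every sample size and for all clocks.

**Corollary 2.2.** *Under Assumption 1, the power of this test tends to one, uniformly over $\mathcal T_n$, in each of the following cases.*

*(a) The null is (1), and the alternative $P$ satisfies $1\in R(P)$.*

*(b) The null is (2), and the alternatives satisfy $P_n\to P\in\mathcal P$, $R(P)=[k]$, and $\sqrt n\inf_{Q\in\mathcal P_0}\|P_n-Q\|\to\infty$.*

*Proof of Corollary 2.2*: Part (b) is immediate from Theorem 2.1. For (a), let $R=R(P)$. Every null law satisfies $Z^1\perp\!\!\!\perp(W,Z^{R\setminus\{1\}})$. This is a closed condition that $P_R$ violates. □

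Part (a) extends to series with values in Euclidean spaces. Take increasing finite partitions that generate the Borel sets. Discretize with the $u$-th partition, and replace each covariate value by a uniform cell with probability $1/2$. The result satisfies Assumption 1, and (1) is preserved. For large $u$ the finitely many dependencies that make covariate 1 reachable are also preserved, since the randomization acts by an invertible matrix. Reject if, for some $u$, the $u$-th test rejects at level $\alpha2^{-u}$.

# 3 The Limits of Testing

For $r\ge1$, write $P\sim_rQ$ if
$$P_{R(P)\cup S}=Q_{R(P)\cup S}\quad\text{for all }S\subseteq[k]\text{ with }|S|\le r.$$
Forward selection can then take the same steps, and stops at the same set, under both laws. So $R(P)=R(Q)$, and $\sim_r$ is an equivalence relation. Let
$$P^\flat=P_{R(P)}\otimes\bigotimes_{j\notin R(P)}p_j$$
be the law in which the unreachable covariates are made irrelevant. Then $P\sim_1P^\flat$.

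**Theorem 3.1.** *Suppose Assumption 1 holds. Let $P,Q\in\mathcal P$ and $r\ge1$.*

*(a) Suppose $P\not\sim_rQ$ and $B\le n^\gamma$ for some $\gamma\in(0,1/r)$. For every $K$, there are tests of $Q$ against $P$ whose two error probabilities tend to zero uniformly over $\mathcal T_n(B)$. If $r=1$, no restriction on $B$ is needed.*

*(b) Suppose $P\sim_rQ$. There is $c>0$, depending only on $P^\flat$ and $r$, with the following property. Let $K\ge2$ satisfy*
$$\max\{\|P-P^\flat\|,\|Q-P^\flat\|\}\le cK. \tag{3}$$
*Then there is $C<\infty$ such that, for all $n$, all $4K\le B\le Kn$, and all tests $\psi$,*
$$\inf_{\tau\in\mathcal T_n(B)}\mathbb E_{P,\tau}\psi\le\sup_{\tau\in\mathcal T_n(B)}\mathbb E_{Q,\tau}\psi+C\big(n/B^{r+1}\big)^{1/2}.$$

Condition (3) always holds for large $K$, and it holds for every $K\ge2$ if the unreachable covariates have a weak enough effect. Consequently, for $B=n^\gamma$ with $1/(r+1)<\gamma<1/r$, two laws can be distinguished at every drift speed if and only if $P\not\sim_rQ$.

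**Corollary 3.2.** *Suppose Assumption 1 holds and $B\le Kn$. In each of the following cases, for all sufficiently large $K$, every test with level $\alpha$ over $\mathcal T_n(B)$ has worst-case power at most $\alpha+o(1)$ against $P$.*

*(a) The null is (1), $1\notin R(P)$, and $B^2/n\to\infty$.*

*(b) The null is (2), $k\ge2$, and $B^k/n\to\infty$. Under $P$, the variables $X,Z^1,\dots,Z^k$ are fair signs, $Y$ depends on $X$ in any way, and $(X,Y)$ is independent of the covariates.*

*Proof of Corollary 3.2*: For (a), take $Q=P^\flat$ and $r=1$. For (b), define $Q$ by setting $X=\prod_iZ^i$ and drawing $Y$ from its conditional law given $X$ under $P$. Then $Q$ satisfies (2) and $P\sim_{k-1}Q$. □

Part (b) includes the case $X=Y$. Shah and Peters [SP20] hide a confounder in the fine digits of a continuous variable. Here the conditioning variables are binary, and the confounder is hidden by the relative drift of their lags.

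# 4 Discussion and Future Work

Under Assumption 1 and with lags beyond $\sqrt n$, Corollaries 2.2(a) and 3.2(a) characterize the signals whose relevance can be established at every drift speed. They are the ones that forward selection finds. Interactions that defeat greedy search then defeat every method once the drift is fast enough.

Several cases remain open. We do not treat the boundary exponents $\gamma=1/r$ with $r\ge2$, or strong interactions at a small drift speed where (3) fails. We also do not treat dependence between covariates with different clocks, serial dependence within a series, or a time-varying kernel. Our model therefore does not contain that of [WHR24]. Finally, our constants grow extremely fast with the number of selection steps, and the confidence region uses a countable library of statistics chosen by a covering argument. A practical procedure with the same guarantees would be valuable.

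# A Additional Discussions

A tuple of clocks is a directed path in a lattice, a view familiar from sequence alignment [HL96]. The closest rigorous results concern a path of elevated means in a field of independent Gaussian variables. Arias-Castro et al. [Ari+08] and Chatterjee and Zeitouni [CZ18] showed that such a path in the plane can be detected at vanishing signal strength. Step 2 of the proof of Proposition C.1 adapts the quadratic statistic of [CZ18], which comes from Lacoin [Lac10], to products of observations from two series. The random clocks in Subsection E.2 are versions of the unpredictable paths of Benjamini, Pemantle, and Peres [BPP98] and Häggström and Mossel [HM98]. Such paths were used for testing lower bounds in [Ari+08].

Reachability is a form of the staircase property studied by Abbe, Boix-Adserà, and Misiakiewicz [ABM22] and Joshi, Misiakiewicz, and Srebro [JMS24]. In those works it governs restricted classes of algorithms, whereas here it governs all tests. Removing an unrestricted nuisance parameter by exact moment conditions is in the spirit of Bonhomme [Bon12]. The probes, and the induction in which they alternate with detectors, are to our knowledge new.

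# B Probes

Extend each clock to a strictly increasing map from $\mathbb Z$ to $\mathbb Z$, and generate unobserved variables accordingly. We call $\tau_i(t)$ the *partner* of $t$ in series $i$. *Row* $t$ consists of $W_t$ and all $Z^i_s$ with $\tau_i(t)\le s<\tau_i(t+1)$. The rows are independent, and position $\tau_i(t)+u$ lies in a row within $|u|$ of $t$. All intervals are intervals of integers.

Fix $P$, and label the covariates so that forward selection adds $1,\dots,h^*$ in this order. Fix $0\le h\le h^*$. The conditional law of $W$ given $Z^{[h]}$ depends on each $z_i$ with $i\le h$. Otherwise, averaging over $z_{i+1},\dots,z_h$ would show that $i$ could not have been added.

Let $g:\mathcal W\to[-1,1]$, and let $\nu=(\nu_1,\dots,\nu_h)$ be distributions on $\mathcal Z_1,\dots,\mathcal Z_h$. For $Q\in\mathcal P$ and $T\subseteq[h]$, let $\mu^Q_T(g,\nu)$ be the mean of $g(W)$ under $Q$ after the law of $Z^i$ is replaced by $\nu_i$ for each $i\in T$. This is affine in each $\nu_i$, and it depends on $Q$ only through $Q_{[h]}$. By the previous paragraph, $\mu^P_{[h]}$ is non-constant in each $\nu_i$.

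Put $d=2^h$, and list the subsets of $[h]$ as $T_1=[h],T_2,\dots,T_d$ in order of non-increasing size. Define
$$\Gamma_{P',Q}=\prod_{a=1}^d\big(\mu^{P'}_{[h]}-\mu^Q_{T_a}\big).$$

A *design* consists of $g$ and, for each $i\le h$, an arithmetic progression of distributions $\nu_{i,0},\dots,\nu_{i,d+1}$. For $\boldsymbol y\in\{0,\dots,d+1\}^h$, put
$$\nu_{\boldsymbol y}=(\nu_{i,y_i})_{i\le h},\qquad c_{\boldsymbol y}=\prod_{i\le h}(-1)^{y_i}\binom{d+1}{y_i}.$$
A design is *generic* if $\mu^P_{[h]}(g,\nu_{\boldsymbol 0})$ differs from $\mu^P_{[h]}(g,\nu_{\boldsymbol y})$ for all $\boldsymbol y\ne\boldsymbol 0$, and from $\mu^P_T(g,\nu_{\boldsymbol 0})$ for all $T\subsetneq[h]$. Each condition excludes the zero set of a non-zero polynomial. By Lemma F.1, the generic designs form a dense open set. We use only generic designs.

Let $d'=(d+2)^h-1$, and define a function of $d'$ responses by
$$\Lambda\big((v_{\boldsymbol y})_{\boldsymbol y\ne\boldsymbol 0}\big)=\prod_{\boldsymbol y\ne\boldsymbol 0}\frac{g(v_{\boldsymbol y})-\mu^P_{[h]}(g,\nu_{\boldsymbol y})}{\mu^P_{[h]}(g,\nu_{\boldsymbol 0})-\mu^P_{[h]}(g,\nu_{\boldsymbol y})}.$$

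Take integers $\ell_0\ge d+d'$ and $w\ge2\ell_0$, to be chosen later. Given a time $t$, let $\Lambda_t$ be $\Lambda$ applied to the $d'$ responses starting at $t+\ell_0$. Let $t_1,\dots,t_d$ be the next $d$ times, so that $t_a=t+\ell_0+d'+a-1$. Given positions $\boldsymbol s=(s_1,\dots,s_h)$, put $J_i=[s_i,s_i+w)$. The *probe* is
$$H^Q_{t,\boldsymbol s}=\Lambda_t\sum_{\boldsymbol y}c_{\boldsymbol y}\Bigg(\prod_{i\le h}\prod_{s\in J_i}\frac{\nu_{i,y_i}(Z^i_s)}{p^Q_i(Z^i_s)}\Bigg)\prod_{a=1}^d\Big(g(W_{t_a})-\mu^Q_{T_a}(g,\nu_{\boldsymbol y})\Big),$$
where $p_i^Q$ is the law of $Z^i$ under $Q$. When $h=0$, it is simply $g(W_{t_1})$ minus its mean under $Q$.

Let $\mathbb P_{\boldsymbol y}$ and $\mathbb E_{\boldsymbol y}$ refer to the data-generating model modified so that $Z^i_s\sim\nu_{i,y_i}$ for $s\in J_i$ and $i\le h$. The pair $(t,\boldsymbol s)$ is *covered* if $\tau_i([t+\ell_0,t_d])\subseteq J_i$ for every $i\le h$.

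**Lemma B.1.** *Let the data be generated by $P'$, and let $Q$ give $Z^1,\dots,Z^h$ the same laws as $P'$. Let $\Omega$ be a bounded function of the rows before $t_1$ and of the $Z^i_s$ with $i\le h$ and $s<s_i$.*

*(a) If $s_i>\tau_i(t_1)$ for some $i\le h$, then $\mathbb E[\Omega H^Q_{t,\boldsymbol s}]=0$.*

*(b) Otherwise, put $S_a=\{i\le h:\tau_i(t_a)\in J_i\}$. Then $S_a=T_a$ for some $a$, and*
$$\mathbb E[\Omega H^Q_{t,\boldsymbol s}]=\sum_{\boldsymbol y}c_{\boldsymbol y}\,\mathbb E_{\boldsymbol y}[\Omega\Lambda_t]\prod_{a=1}^d\big(\mu^{P'}_{S_a}-\mu^Q_{T_a}\big)(g,\nu_{\boldsymbol y}). \tag{4}$$
*In particular, if $Q_{[h]}=P'_{[h]}$, the expectation is zero in both cases.*

*(c) Suppose the pair is covered, and $\Omega$ depends only on responses before $t$ and on the $Z^i_s$ with $i\le h$ and $s<s_i$. Then $\mathbb E_{\boldsymbol y}[\Omega\Lambda_t]=\mathbb E_{\boldsymbol y}\Omega\cdot\mathbb E_{\boldsymbol y}\Lambda_t$, and the product in (4) is $\Gamma_{P',Q}(g,\nu_{\boldsymbol y})$. If $P'=P$, then $\mathbb E_{\boldsymbol y}\Lambda_t=\mathbb 1\{\boldsymbol y=\boldsymbol 0\}$.*

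*Proof of Lemma B.1*: The likelihood ratio in the $\boldsymbol y$-th term changes $\mathbb E$ to $\mathbb E_{\boldsymbol y}$.

For (a), condition on the responses before $t_1$ and on all covariate values except $(Z^i_s)_{s\in J_i}$. This fixes $\Omega\Lambda_t$. The law of the conditioning variables does not depend on $y_i$, because no time before $t_1$ has a partner in $J_i$. The last $d$ factors are conditionally independent, and each has a conditional mean that is affine in $y_i$. The expectation is therefore a polynomial in $y_i$ of degree at most $d$. The weights $c_{\boldsymbol y}$ take a difference of order $d+1$, which annihilates it.

For (b), $\Omega\Lambda_t$ is now a function of the rows before $t_1$, so independence of the rows gives (4). Each partner $\tau_i(t_a)$ lies in $J_i$ or to its right. Hence $S_1\supseteq\dots\supseteq S_d$, and the index of $S_a$ in the list $T_1,\dots,T_d$ is non-decreasing in $a$. A non-decreasing map from $[d]$ to itself has a fixed point.

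For (c), the responses in $\Lambda_t$ have their first $h$ partners in the windows. Under $\mathbb P_{\boldsymbol y}$ they are independent of $\Omega$ and of each other, and $g$ has mean $\mu^{P'}_{[h]}(g,\nu_{\boldsymbol y})$ on each. Also, $S_a=[h]$ for all $a$. □

# C Tracking the Reachable Covariates

## C.1 Detectors

A *$j$-box of side $\ell$* consists of intervals $I_0,\dots,I_j$ of length $\ell$. Its data are $(W_t)_{t\in I_0}$ and $(Z^i_s)_{s\in I_i}$ for $i\le j$. Its *load* is the number of $t\in I_0$ with $\tau_i(t)\in I_i$ for all $i\le j$. These times form an interval.

A *detector* is a $\{0,1\}$-valued function of the data in a $j$-box, and it *fires* when it equals one. It has *size* at most $\varepsilon$ if it fires with probability at most $\varepsilon$ whenever the data in $I_0,\dots,I_{j-1}$ are fixed and the data in $I_j$ are iid from any distribution.

**Proposition C.1.** *Let $1\le j\le h^*$ and $\delta\in(0,1]$. There are $c>0$ and a neighborhood $\mathcal U$ of $P$ such that, for every sufficiently large power of two $\ell$, there is a detector $\phi_{j,\ell}$ of size at most $e^{-c\ell}$ with the following property. For all laws in $\mathcal U$ and all clocks, it fires with probability at least $1-e^{-c\ell}$ on each $j$-box of side $\ell$ and load at least $\delta\ell$.*

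We prove this by induction on $j$ in Subsection C.3. We first show what detectors for $1,\dots,h$ provide.

## C.2 Placing the probes

Let $\ell_0$ and $D\ge w$ be powers of two, and let $\ell$ range over $\ell_0,2\ell_0,\dots,D$. Define
$$\omega_{t,\boldsymbol s}=\prod_\ell\prod_{i\le h}\phi_{i,\ell}\big([t-\ell,t),[s_1-\ell,s_1),\dots,[s_i-\ell,s_i)\big).$$
Let $\mathcal S_\ell(t)$ be the set of $\boldsymbol s$ such that $[s_i-\ell,s_i)$ meets $\tau_i([t-\ell,t))$ for every $i\le h$.

Fix intervals $I_0,\dots,I_h$ of length at most $M$. A pair $(t,\boldsymbol s)$ is *admissible* if $[t-D,t_d]\subseteq I_0$ and $[s_i-D,s_i+w)\subseteq I_i$ for all $i\le h$. It is *near* if, in addition, $\boldsymbol s\in\mathcal S_D(t)$. Put
$$G^Q_t=\sum_{\boldsymbol s:\ \text{admissible}}\omega_{t,\boldsymbol s}H^Q_{t,\boldsymbol s},\qquad \bar G^Q_t=\sum_{\boldsymbol s:\ \text{near}}\omega_{t,\boldsymbol s}H^Q_{t,\boldsymbol s}.$$
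Only $G^Q_t$ can be computed from the data. Throughout, a bar means that $G$ is replaced by $\bar G$. Let $\pi_{t,\boldsymbol s}$ be the largest probability of $\{\omega_{t,\boldsymbol s}=1\}$ under $\mathbb P$ and the measures $\mathbb P_{\boldsymbol y}$.

**Lemma C.2.** *Suppose Proposition C.1 holds for $j\le h$, and let $\delta,\eta\in(0,1]$. There are detectors, constants $\ell_0,w,c,\kappa$, and a neighborhood $\mathcal U$ of $P$ such that the following hold for all designs, intervals, clocks, and $D$.*

*(a) Under any law, with probability at least $1-M^{h+1}e^{-cD}$, the weight $\omega$ vanishes on all admissible pairs that are not near. The sum $\bar G^Q_t$ has at most $D^{2h}$ terms, and it depends only on rows within $2D$ of $t$.*

*(b) Under $Q$, each $\bar G^Q_t$ has mean zero, and $\|\sum_{t\in\mathcal A}\bar G^Q_t\|_2\le\kappa\|H^Q\|_\infty|\mathcal A|^{1/2}$ for every set of times $\mathcal A$.*

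*(c) Under any law, the sum of $\pi_{t,\boldsymbol s}$ over near pairs is at most $\kappa M$. Its sum over near pairs that are not covered is at most $\eta M$.*

*(d) Suppose the law is in $\mathcal U$ and $D\le\delta M/32$. Let $E\subseteq I_0$ be an interval with $\tau_i(E)\subseteq I_i$ for all $i\le h$. Then all but $\delta M/4$ of the times $t\in E$ are good, in the following sense: $[t,t_d]\subseteq E$, and for $\boldsymbol s=(\tau_i(t))_{i\le h}$ the pair is near, is covered, and has $\mathbb P_{\boldsymbol 0}(\omega_{t,\boldsymbol s}=1)\ge1/2$.*

*Proof of Lemma C.2*: Let $A=8k/\delta$, and take the detectors for load fraction $1/(2A)$, with common $c$ and $\mathcal U$. Choose $\ell_0\ge\max(A,d+d')$ large enough that they are defined, and then $w\ge2\ell_0$, so that
$$(h+1)\sum_{\ell\ge\ell_0}(2\ell)^{2h}e^{-c\ell}\le\frac\eta2,\qquad\frac{3h\ell_0^{2h+1}}w\le\min\Big(\frac\eta2,\frac\delta{16}\Big). \tag{5}$$

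The sets $\mathcal S_\ell(t)$ increase with $\ell$ and have at most $\ell^{2h}$ elements. Each element satisfies
$$\tau_i(t-\ell)<s_i<\tau_i(t)+\ell. \tag{6}$$
If $\boldsymbol s\notin\mathcal S_\ell(t)$, then for some $i$ the values of $Z^i$ on $[s_i-\ell,s_i)$ are iid and independent of the other data in the box. This is true under $\mathbb P$ and under each $\mathbb P_{\boldsymbol y}$. Hence
$$\pi_{t,\boldsymbol s}\le e^{-c\ell}\quad\text{for }\boldsymbol s\notin\mathcal S_\ell(t). \tag{7}$$
Part (a) follows from (6) and (7) with $\ell=D$.

For (b), write $\bar G^Q_t=\sum_\ell G_{t,\ell}$, where $G_{t,\ell}$ contains the $\boldsymbol s$ that first belong to $\mathcal S_\ell(t)$ at scale $\ell$. By (7),
$$\|G_{t,\ell}\|_2\le\|H^Q\|_\infty\,\ell^{2h}e^{-c(\ell-\ell_0)/4}.$$
By (6), $G_{t,\ell}$ depends only on rows before $t+\ell+w$. Lemma B.1 shows that it has mean zero and is orthogonal to $G_{t',\ell}$ for $t'\ge t+\ell+w$. So (b) holds whenever $\kappa\ge\sum_{\ell\ge\ell_0}\sqrt{2(\ell+w)}\,\ell^{2h}e^{-c(\ell-\ell_0)/4}$.

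For (c), the near pairs with $\boldsymbol s\notin\mathcal S_{\ell_0}(t)$ contribute at most $\eta M/2$, by (5) and (7). This gives the first claim for $\kappa\ge\ell_0^{2h}+1$. If $\boldsymbol s\in\mathcal S_{\ell_0}(t)$, then $s_i\le\tau_i(t+\ell_0)$ by (6). Such a pair is uncovered only if $\tau_i(t_d)\ge s_i+w$ for some $i$. In that case $[\tau_i(t-\ell_0),\tau_i(t+2\ell_0))$ contains $w$ positions of $I_i$. Each position lies in $3\ell_0$ such intervals, so this happens for at most $3h\ell_0M/w$ times $t$. Each of these has at most $\ell_0^{2h}$ such pairs, and (5) finishes the proof of (c).

For (d), discard the following times from $E$.

1. The first $D$ and the last $D$ times.
2. The remaining times with $\tau_i(t+2\ell_0)-\tau_i(t)\ge w$ for some $i$. There are at most $2h\ell_0M/w$ of them.
3. The remaining times with $\tau_i(t)-\tau_i(t-u)>Au$ for some $i$ and some $1\le u\le D$.

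To count the third kind, fix $i$ and work from right to left, greedily covering these times by disjoint intervals $(t-u,t]$. The corresponding clock increments sum to at most $M$, so the lengths sum to at most $M/A$. In total we discard at most $2D+2h\ell_0M/w+hM/A\le\delta M/4$ times.

For any other $t\in E$, the pair $(t,(\tau_i(t))_i)$ is admissible and covered. Every box in $\omega$ has load at least $\lfloor\ell/A\rfloor\ge\ell/(2A)$, so the pair is also near. The weight $\omega$ depends only on rows before $t$, whose law is unchanged under $\mathbb P_{\boldsymbol 0}$. By (5), all its detectors fire with probability at least $1/2$. □

## C.3 Proof of Proposition C.1

Let $h=j-1$. By induction Lemma C.2 is available, and for $h=0$ it requires no detectors. Steps 1 to 3 prove the following claim.

*For each $\delta$ there is $p_*>0$ such that, for every $\varepsilon>0$, there are a power of two $m$ and a detector of size at most $\varepsilon$ that fires with probability at least $p_*$ on $j$-boxes of side $m$ and load at least $\delta m$, under all laws in a neighborhood of $P$.*

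**Step 1 (A Series Correlated with Covariate $j$):** For a function $f:\mathcal Z_j\to[-1,1]$ with mean zero under $p_j$, let $\beta(g,\nu)$ be the mean of $g(W)f(Z^j)$ under $P$ after the first $h$ covariate laws are replaced by $\nu$. Since forward selection adds $j$, we can choose $f$ so that the polynomial $\beta$ is non-zero. Choose a generic design and the sign of $f$ so that
$$\beta^*=\beta(g,\nu_{\boldsymbol 0})\prod_{a=2}^d\big(\mu^P_{[h]}-\mu^P_{T_a}\big)(g,\nu_{\boldsymbol 0})>0.$$

Work under $P$, and write $f_s=f(Z^j_s)$. We have $\mathbb E[\omega_{t,\boldsymbol s}H^P_{t,\boldsymbol s}f_s]=0$ unless $s$ is a partner of one of $t_1,\dots,t_d$. For $s<\tau_j(t_1)$ this is Lemma B.1, and for the other positions $f_s$ is independent of $\omega H^P$. Therefore
$$\Big|\mathbb E\Big[\omega_{t,\boldsymbol s}H^P_{t,\boldsymbol s}\sum_{s\in I_j}f_s\Big]\Big|\le C_0\pi_{t,\boldsymbol s},\qquad C_0=d\,2^d\|\Lambda\|_\infty\sum_{\boldsymbol y}|c_{\boldsymbol y}|.$$
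For a covered pair, factorize as in Lemma B.1(c). The factor for $t_1$ vanishes unless $s=\tau_j(t_1)$. So the expectation equals $\beta^*\mathbb P_{\boldsymbol 0}(\omega_{t,\boldsymbol s}=1)\mathbb 1\{\tau_j(t_1)\in I_j\}$, which is non-negative.

Apply Lemma C.2 with $\eta=\min\{1,\beta^*\delta/(8C_0)\}$. For a large integer $L$, put $b=2^L$, $M=m=b^2$, and $D=2^{\lfloor L/2\rfloor}$. Split $I_0$ into $b$ blocks of length $b$. Let $\mathcal A_a$ be the set of $t$ with $[t-2D,t+2D]$ inside block $a$, and put
$$A_a=\big(\kappa\|H^P\|_\infty\sqrt b\big)^{-1}\sum_{t\in\mathcal A_a}G^P_t.$$
The variable $\bar A_a$ depends only on the rows of block $a$. It has mean zero and variance at most one.

Suppose the load is at least $\delta m$, and let $E$ be the interval of times that it counts. At least $3\delta m/4-4Db\ge\delta m/2$ good times lie in the sets $\mathcal A_a$. Each contributes at least $\beta^*/2$, and the uncovered pairs subtract at most $\beta^*\delta m/8$ in total. Hence
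$$\sum_a\mathbb E\Big[\bar A_a\sum_{s\in I_j}f_s\Big]\ge\rho\,m/\sqrt b, \tag{8}$$
where $\rho>0$ does not depend on $L$ or on the clocks.

**Step 2 (Combining Time Scales):** For $l\in[L]$, split the blocks into consecutive groups of $2^l$, and split $I_j$ into consecutive intervals of length $b2^l$. Define
$$U_l=(b2^l)^{-1/2}\sum_{\substack{a<a'\\ \text{same group}}}A_aA_{a'},\qquad V_l=(mb2^l)^{-1/2}\sum_{\substack{s<s'\\ \text{same interval}}}f_sf_{s'}.$$
Counting terms gives $\mathbb E\bar U_l^2\le1$ and $|\mathbb EV_lV_{l'}|\le2^{-|l-l'|/2}/2$. Thus the covariance matrix of $V$ has norm at most 3. Lemma F.2 gives $\|V_l\|_4\le C$.

Let $a<a'$ and $s<s'$. By independence of the rows and monotonicity of $\tau_j$,
$$\mathbb E[\bar A_a\bar A_{a'}f_sf_{s'}]=\mathbb E[\bar A_af_s]\,\mathbb E[\bar A_{a'}f_{s'}].$$
With $e_{a,I}=\mathbb E[\bar A_a\sum_{s\in I}f_s]$, it follows that
$$2^lm\,\mathbb E[\bar U_lV_l]=\frac12\sum_{\text{groups }\mathcal G}\ \sum_{\text{intervals }I}\Big[\Big(\sum_{a\in\mathcal G}e_{a,I}\Big)^2-\sum_{a\in\mathcal G}e_{a,I}^2\Big].$$
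The quantity $e_{a,I}^2$ is at most the number of positions of $I$ in the rows of block $a$. So the subtracted terms total at most $m$. By monotonicity, at most $2b/2^l$ pairs $(\mathcal G,I)$ contribute. The Cauchy–Schwarz inequality and (8) now give
$$\mathbb E[\bar U_lV_l]\ge\rho^2/4-2^{-l-1}.$$

For large $L$, the variable $\langle\bar U,V\rangle/L$ thus has mean at least $\rho^2/5$ and $L^{4/3}$ norm at most $C$. By Hölder's inequality,
$$\mathbb P\big(\langle\bar U,V\rangle\ge\rho^2L/10\big)\ge\big(\rho^2/(10C)\big)^4=:4p_*.$$
This probability does not depend on $L$.

**Step 3 (The Basic Detector):** Let $\hat p$ be the empirical law of the data in $I_j$. The detector fires if
$$\langle U,V\rangle\ge\rho^2L/10,\qquad\sum_lU_l^2\le L/p_*,\qquad m\,\mathrm{KL}(\hat p\,\|\,p_j)\le|\mathcal Z_j|/p_*.$$
By Lemma C.2(a), $U=\bar U$ with probability $1-o(1)$. By Markov's inequality and $\mathrm{KL}\le\chi^2$, each of the last two conditions fails with probability at most $p_*+o(1)$. So for large $L$ the detector fires with probability at least $3p_*/2$ under $P$. The laws of the data in the box under $P$ and $P'$ are within $Cm\|P-P'\|$ in total variation, for all clocks. Hence the probability is at least $p_*$ near $P$.

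Now fix the data outside $I_j$, which fixes $U$. If the data in $I_j$ are iid from $p_j$, Chebyshev's inequality bounds the probability of firing by $300/(p_*\rho^4L)$. For any distribution $\nu$ and any sequence $z$ with empirical law $\hat p$,
$$\nu^{\otimes m}(z)\le\hat p^{\otimes m}(z)=p_j^{\otimes m}(z)\,e^{m\mathrm{KL}(\hat p\|p_j)}.$$
The size is therefore at most $300e^{|\mathcal Z_j|/p_*}/(p_*\rho^4L)$. Taking $L$ large proves the claim.

**Step 4 (Exponential Bounds):** Use the claim with $\delta_1=\delta/(2j+2)$. Put $e_1=\lceil2/\delta_1\rceil+1$ and $\theta=p_*\delta/(4e_1)$, and choose $\varepsilon$ with $(2j+2)^{j+1}\varepsilon^\theta\le e^{-1}$.

Divide a box of side $\ell=um$ into $u^{j+1}$ cells of side $m$. A *chain* is a sequence of cells that is non-decreasing in every coordinate and has distinct intervals in coordinate $j$. Let $\phi_{j,\ell}$ fire if the basic detector fires on every cell of some chain of length at least $\theta u$.

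Each chain is a subset of a monotone lattice path, so there are at most $(2j+2)^{(j+1)u}$ chains. In the setting that defines size, the cells of a chain fire independently. Hence the size is at most $e^{-u}$.

Suppose the load is at least $\delta\ell$. The times that it counts pass through at most $(j+1)u$ cells. So at least $\delta u/2$ cells have load at least $\delta_1m$. Keep every $e_1$-th of these cells. The counted times of distinct retained cells differ by more than $2m$, so their data lie in disjoint rows. The retained cells therefore form a chain and fire independently, and the expected number that fire is at least $2\theta u$. By the Chernoff bound, $\phi_{j,\ell}$ fails to fire with probability at most $e^{-\theta u/4}$. Take $c=\theta/(4m)$. □

# D Proof of Theorem 2.1

Take $I_0=[n]$, $I_i=[N]$, $M=N$, and $\delta=1/(2K)$. Let $D$ be the least power of two that is at least $\log^2n$. For large $n$, Lemma C.2(d) with $E=[n]$ provides at least $3n/4$ good times.

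**Step 1 (Identification):** Fix $P$, and take $h=h^*$ and $R=[h]$. Let $P'$ be near $P$, let $Q$ have the same covariate laws as $P'$, and put $\Delta=\|Q_R-P'_R\|$.

Consider the factors of $\Gamma_{P',Q}$ in the supremum norm over $(g,\nu)$. Taking the $\nu_i$ to be point masses shows that the first factor has norm at least $\Delta$. Each other factor has norm at least a positive constant, uniformly in $Q$ and in $P'$ near $P$. This is because $\mu^Q_{T_a}$ does not depend on some $\nu_i$, whereas $\mu^P_{[h]}$ does. By Lemma F.1, there are a finite set $\mathcal N$ of generic designs and $c_1>0$, depending only on $P$, such that
$$\max_{\mathcal N}|\Gamma_{P',Q}(g,\nu_{\boldsymbol 0})|\ge c_1\Delta.$$

For each design in $\mathcal N$, put $T(Q)=\sum_tG^Q_t$. We bound its mean under $P'$. In (4), the factor with $S_a=T_a$ is $O(\Delta)$. Hence every pair satisfies $|\mathbb E[\omega H^Q]|\le C_1\Delta\pi$. By Lemma B.1(c), covered pairs satisfy
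$$\big|\mathbb E[\omega H^Q]-\Gamma_{P',Q}(g,\nu_{\boldsymbol 0})\,\mathbb P_{\boldsymbol 0}(\omega=1)\big|\le C_1\|P'-P\|\Delta\pi.$$
The constant $C_1$ does not depend on $\ell_0$ or $w$. Choose $\eta$ small in Lemma C.2, and then choose a small open neighborhood $\mathcal U(P)$. For $P'\in\mathcal U(P)$ we obtain
$$\max_{\mathcal N}|\mathbb E\bar T(Q)|\ge\Delta\Big(\frac38c_1n-C_1\eta N-C_1\kappa\|P'-P\|N\Big)\ge\frac{c_1}4n\Delta. \tag{9}$$

**Step 2 (The Region and Its Coverage):** For each $R\subseteq[k]$, the separable metric space $\{P:R(P)=R\}$ is covered by countably many neighborhoods $\mathcal U(P)$ of its own points. List all the associated statistics as $T_1,T_2,\dots$, and put $\alpha_u=\alpha2^{-u-2}$. Call $T_u$ *active* if its constants satisfy $D\ge w_u$ and $N^{k+1}e^{-c_uD}\le\alpha_u$. Each statistic is active for all large $n$.

Let $\hat p_i$ be the empirical law of series $i$. Define $\hat{\mathcal C}_n$ to be the set of $Q\in\mathcal P$ such that
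$$\sum_z\big(\hat p_i(z)-p^Q_i(z)\big)^2\le\frac{2k}{\alpha N}\ \text{ for all }i,\qquad|T_u(Q)|\le\kappa_u\|H^Q_u\|_\infty\sqrt{n/\alpha_u}\ \text{ for all active }u.$$
Under $Q$, the first group of conditions fails with probability at most $\alpha/2$, by Markov's inequality. By Lemma C.2(a) and (b), the condition on $T_u$ fails with probability at most $2\alpha_u$. This proves (a).

**Step 3 (Accuracy):** Every law lies in one of the selected neighborhoods $\mathcal U(P)$ with the same reachable set $R$. We use the finitely many statistics of that neighborhood. All stochastic bounds below are uniform over $P'\in\mathcal U(P)$ and over clocks. By Lemma C.2(a), we may replace $T$ by $\bar T$ for all $Q$ simultaneously.

First let $Q$ have the same covariate laws as $P'$. Then $\bar T(Q)-\bar T(P')$ is a polynomial, without constant term, in the difference between the two conditional laws of $W$ given $Z^R$. Each coefficient is a sum of at most $n$ terms that are $4D$-dependent and bounded by $CD^{2h}$. So each coefficient is within $o_{\mathbb P}(n)$ of its mean. Also, $\bar T(P')$ has mean zero and is $O_{\mathbb P}(\sqrt n)$, by Lemma C.2(b). With (9), we obtain, simultaneously for all such $Q$,
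$$\max_{\mathcal N}|\bar T(Q)|\ge\big(c_1/4-o_{\mathbb P}(1)\big)\,n\|Q_R-P'_R\|-O_{\mathbb P}(\sqrt n). \tag{10}$$

Now take any $Q\in\hat{\mathcal C}_n$, and let $\tilde Q$ have the kernel of $Q$ and the covariate laws of $P'$. The first group of conditions gives $\|Q-\tilde Q\|=O_{\mathbb P}(n^{-1/2})$. A probe is bounded and Lipschitz in $Q$ when the covariate probabilities are bounded away from zero. The sum of $\omega$ over near pairs is $O_{\mathbb P}(n)$, by Lemma C.2(c). Hence
$$|\bar T(\tilde Q)|\le|\bar T(Q)|+O_{\mathbb P}(\sqrt n)=O_{\mathbb P}(\sqrt n),$$
uniformly over $Q\in\hat{\mathcal C}_n$. Applying (10) to $\tilde Q$ proves (b). □

# E Proof of Theorem 3.1

## E.1 Part (a)

**Step 1 (Reduction):** If the covariate laws differ, empirical frequencies distinguish $P$ from $Q$. If the laws differ on $R(P)$ or on $R(Q)$, use Theorem 2.1 with $\alpha$ tending to zero slowly. Neither case restricts $B$.

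In the remaining case, $R(P)=R(Q)=R=[h]$ and $P\sim_1Q$. Let $S$ be a smallest set disjoint from $R$ with $P_{R\cup S}\ne Q_{R\cup S}$. Then $2\le|S|\le r$. By minimality, the difference between the two conditional laws of $W$ given $Z^{R\cup S}$ averages to zero in each $z_i$ with $i\in S$. So there are centered functions $f_i:\mathcal Z_i\to[-1,1]$ for which the difference between the means of $g(W)\prod_{i\in S}f_i(Z^i)$ under $P$ and $Q$, with the first $h$ covariate laws replaced by $\nu$, is a non-zero polynomial $\beta(g,\nu)$. Choose a generic design with $\beta(g,\nu_{\boldsymbol 0})\ne0$.

**Step 2 (The Statistic and Its Mean):** Use the intervals and $D$ of Section D. We may enlarge $B$ to $\lfloor n^\gamma\rfloor$. For $x\in(-1,1)^S$, let $P^x$ and $Q^x$ be the laws in which $p_i$ is replaced by $(1+x_if_i)p_i$ for $i\in S$. Put $\tilde J_t=\{s\in[N]:|s-Kt|\le B+2KD\}$. Let $\Psi_t$ be the coefficient of $\prod_{i\in S}x_i$ in
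$$G^{Q^x}_t\prod_{i\in S}\prod_{s\in\tilde J_t}\big(1+x_if_i(Z^i_s)\big).$$

The set $\tilde J_t$ contains the partners of every response used by $G_t$. So the double product changes $P$ to $P^x$ and $Q$ to $Q^x$ in expectations. By Lemma B.1, $\bar\Psi_t$ has mean zero under $Q$.

By minimality of $S$, each $\mu^{P^x}_T-\mu^{Q^x}_T$ is a multiple of $\prod_{i\in S}x_i$. One factor in (4) has this form, so the required coefficient is found by setting $x=0$ in all other factors. Under $P$, every pair therefore contributes at most $C\pi$ in absolute value, with $C$ independent of $\ell_0$ and $w$. A covered pair contributes
$$\beta(g,\nu_{\boldsymbol 0})\prod_{a=2}^d\big(\mu^P_{[h]}-\mu^P_{T_a}\big)(g,\nu_{\boldsymbol 0})\cdot\mathbb P_{\boldsymbol 0}(\omega=1).$$
With $\eta$ small, Lemma C.2 gives $|\mathbb E_{P,\tau}\sum_t\bar\Psi_t|\ge c_2n$ for some $c_2>0$.

**Step 3 (The Variance):** The following holds under both laws. Let $F_{i,t}$ be the sum of $f_i(Z^i_s)$ over $s\in\tilde J_t$, omitting the partners of times within $2D$ of $t$. Each fixed $L^p$ norm of $F_{i,t}$ is $O(\sqrt B)$. Write
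$$\bar\Psi_t=\Theta_t+\Theta'_t,\qquad\Theta_t=\bar G^P_t\prod_{i\in S}F_{i,t}.$$
Both terms depend only on rows within $O(B)$ of $t$. Every term of $\Theta'_t$ has at most $|S|-1$ factors $F_{i,t}$, so $\|\Theta'_t\|_2^2\le D^CB^{|S|-1}$. Thus $\mathrm{Var}(\sum_t\Theta'_t)\le nD^CB^{|S|}$.

The variable $\Theta_t$ has mean zero and variance at most $D^CB^{|S|}$. Let $|t-t'|>4D$, and expand the sums in $\mathbb E[\Theta_t\Theta_{t'}]$. Since $\bar G^P_t$ is centered, a term vanishes unless some $F_{i,t'}$ supplies one of the $O(D)$ partners of times within $2D$ of $t$. The same holds with $t$ and $t'$ exchanged. At most $2|S|-2$ long sums remain, so Hölder's inequality gives $|\mathbb E[\Theta_t\Theta_{t'}]|\le D^CB^{|S|-1}$.

Altogether, $\mathrm{Var}(\sum_t\bar\Psi_t)\le nD^CB^r=o(n^2)$. By Chebyshev's inequality and Lemma C.2(a), it suffices to reject $Q$ when $|\sum_t\Psi_t|>c_2n/2$. □

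## E.2 Part (b)

Put $R=R(P)$, and note that $P^\flat=Q^\flat$. We construct one prior on $\mathcal T_n(B)$ under which the two mixtures are close in total variation.

**Step 1 (Random Clocks):** For $i\in R$, take $\tau_i(t)=Kt$, and put $V_t=(W_t,Z^R_{Kt})$. Let $m=\lfloor B/K\rfloor$. Split time into $\lceil n/m\rceil$ epochs, each with $m$ responses and the corresponding $Km$ covariate positions. We complete the last epoch with extra responses, which can only increase the distance between the mixtures.

Independently in each epoch and for each $j\notin R$, use the local clock
$$\tau_j(t)=t+O+\Big\lfloor\frac K{32}\sum_{u=1}^t\sum_{l\ge0}2^{-l/4}\zeta_{l,\lceil u/2^l\rceil}\Big\rfloor,\qquad t\in[m].$$
Here $O$ is uniform on $\{0,\dots,\lfloor Km/4\rfloor\}$, the $\zeta$ are uniform on $[0,1]$, and all are independent. This clock is strictly increasing. Since $\sum_l2^{-l/4}<8$ and $K\ge2$, it takes values in $[Km]$. So the full clocks lie in $\mathcal T_n(B)$, and the epochs are independent under both mixtures.

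An interval $(t,t+u]$ contains a dyadic interval of length $2^l\ge u/4$. The corresponding $\zeta$ does not affect the clock up to time $t$. It enters the floor in $\tau_j(t+u)$ with coefficient $K2^{3l/4}/32$. Integrate these variables from right to left, and then integrate $O$. For any $t_1<\dots<t_p$ and any positions, this gives
$$\mathbb P\big(\tau_j(t_l)=s_l\text{ for all }l\big)\le\frac4{Km}\prod_{l=2}^p\sigma(t_l-t_{l-1}),\qquad\sigma(u)=\min\Big\{1,\frac{100}{Ku^{3/4}}\Big\}. \tag{11}$$
Note that $4/(Km)\le\sigma(u)$ for $u\le m$, and that $\sum_u\sigma(u)^2\le C/K^2$.

**Step 2 (Expansion):** For each $j\notin R$, choose an orthonormal basis of $L^2(p_j)$ that contains the constant 1. Let $\chi$ range over products of one basis function for each such $j$. Call the set of its non-constant factors its *support*, and write $|\chi|$ for the size of the support. Then
$$\frac{dP}{dP^\flat}=1+\sum_{\chi\ne1}a^P_\chi(V)\chi,\qquad a^P_\chi(V)=\mathbb E_P[\chi\mid V].$$
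The coefficients have four properties.

1. They have mean zero, because the covariates are independent.
2. They are bounded by $C\|P-P^\flat\|$.
3. They vanish for $|\chi|=1$, because forward selection stopped at $R$.
4. They satisfy $a^P_\chi=a^Q_\chi$ for $|\chi|\le r$.

Let $\mathcal L_P$ and $\mathcal L_Q$ be the mixture likelihood ratios for one epoch, relative to the law of the data under $P^\flat$. All norms below refer to that law. Expanding the product over time shows that $\mathcal L_P-1$ is the sum, over $p\ge1$ and sequences $\chi_1,\dots,\chi_p$ with all $|\chi_l|\ge2$, of
$$\Pi=\sum_{t_1<\dots<t_p}\ \prod_{l=1}^pa^P_{\chi_l}(V_{t_l})\cdot\mathbb E_\tau\prod_{l=1}^p\chi_l\big((Z^j_{\tau_j(t_l)})_{j\notin R}\big).$$

**Step 3 (Bounding One Term):** Let $\Delta$ be the left side of (3). Since the coefficients are centered, different tuples of times give orthogonal terms. For a fixed tuple, the second moment of the clock average is the probability that two independent draws of the clocks agree at $t_l$ in every series in the support of $\chi_l$, for all $l$. This uses orthonormality and the monotonicity of the clocks. We bound this probability by (11), one series at a time.

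Fix any index $l_*$. For $l\ne l_*$, let $u_l$ be the gap from $t_l$ to the neighboring time in the direction of $t_{l_*}$. Consider one series and the indices $l$ at which it occurs. Assign the factor $4/(Km)$ to its first occurrence at or after $l_*$, or to its last occurrence if there is no such one. Assign to each other occurrence the factor in (11) that links it toward the chosen occurrence. Every occurrence $l\ne l_*$ then has a factor of at most $\sigma(u_l)$. Each support has at least two elements, so
$$\|\Pi\|_2^2\le(C\Delta)^{2p}\,m\Big(\frac4{Km}\Big)^{|\chi_{l_*}|}\Big(\frac C{K^2}\Big)^{p-1}. \tag{12}$$

**Step 4 (Hellinger Distance):** There are at most $C^p$ sequences of length $p$. Each $\Pi$ has degree at most $(k+1)p$ in independent variables, so Lemma F.2 gives $\|\Pi\|_{2r}\le C^p\|\Pi\|_2$. These constants depend only on $P^\flat$ and $r$. If $c$ in (3) is small enough, the sums over $p$ converge geometrically, and (12) yields
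$$\|\mathcal L_Q-1\|_{2r}\le Cm^{-1/2}.$$
In $\mathcal L_P-\mathcal L_Q$, all terms cancel except those with some $|\chi_l|\ge r+1$. Taking this index as $l_*$ yields
$$\|\mathcal L_P-\mathcal L_Q\|_2\le Cm^{-r/2}.$$
Markov's inequality gives $\mathbb P(\mathcal L_Q<1/2)\le Cm^{-r}$. Therefore
$$\big\|\sqrt{\mathcal L_P}-\sqrt{\mathcal L_Q}\big\|_2^2\le2\|\mathcal L_P-\mathcal L_Q\|_2^2+\|\mathcal L_P-\mathcal L_Q\|_2\,\mathbb P(\mathcal L_Q<1/2)^{1/2}\le Cm^{-r}.$$
Squared Hellinger distance is subadditive over the at most $2n/m$ independent epochs. So the two full mixtures are within $C(n/B^{r+1})^{1/2}$ in total variation. Averaging the rejection probability of $\psi$ over the prior completes the proof. □

# F Auxiliary Lemmas

**Lemma F.1.** *Consider polynomial functions of degree at most a fixed integer on a compact convex set, with the supremum norm.*

*(a) The zero set of a non-zero polynomial is nowhere dense.*

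*(b) For each $d$ there is $c>0$ such that $\|F_1\cdots F_d\|\ge c\prod_a\|F_a\|$.*

*(c) Every dense subset contains a finite set $\mathcal N$ such that $\max_{\mathcal N}|F|\ge\|F\|/2$ for all $F$.*

*Proof of Lemma F.1*: The set is the closure of its interior within its affine hull, which gives (a). In particular, products of non-zero polynomials are non-zero. The unit sphere of a finite-dimensional space of polynomials is compact, which gives (b). It is also equicontinuous, which gives (c). □

The following is the hypercontractive inequality for finite product spaces. See O'Donnell [ODo14, Chapter 10].

**Lemma F.2.** *Consider independent finite-valued random variables whose possible values all have probability at least $\lambda>0$. Let $F$ be a sum of functions, each depending on at most $u$ of these variables. Then $\|F\|_p\le((p-1)/\lambda)^{u/2}\|F\|_2$ for all $p\ge2$.*
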